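# Q-Learning with Auctioned Upper Confidence Bounds: Optimal Regret under Adaptive Distribution Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning with $S$ states, $A$ actions, horizon $H$ and $K$ episodes, where the MDP shifts $L$ times. An adversary who watches the learner chooses the shift times, the new MDPs and the initial states. For one shift, Bui et al. (2025) state a regret bound of $\tilde O(\sqrt{H^5SAK})$ given an accurate transition likelihood. We propose Auction Q-learning UCB (AQUCB), which needs no likelihood and no reachability or separation assumption. Given a bound on $L$, its regret is $\tilde O(\sqrt{H^3SA(L+1)K})$ for every $K$. This is minimax optimal up to logarithms, and the memory used is linear in $SA$. Without a bound on $L$, we determine the optimal trade-off up to logarithms: regret $B$ without shifts can be combined with regret $B+LH^3SAK/B$ for all $L$, and no better. We also obtain $\sqrt T$ regret in discounted MDPs with no connectivity assumption.

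## 1 Introduction

Q-learning with upper confidence bounds (QUCB; Jin et al., 2018) gradually stops playing actions that look bad. If the environment later improves one of them, the learner may never find out. Bui et al. (2025) address this with DQUCB, which divides the exploration bonus by the likelihood of the observed transition. Their Theorem 4.1 states regret $\tilde O((1+\epsilon)\sqrt{H^5SAK})$ for one shift and adversarial initial states, where $\epsilon$ is the error of the likelihood estimate.

A likelihood, however, says nothing about actions that are no longer played (Remark 4.5). The learner has to pay to revisit them. Existing methods schedule such visits at random or by uniform probing, and their analyses need the shifts to be fixed in advance.

We use an auction instead. Copies of an optimistic learner are restarted at different time scales, and each bids the return it expects. The highest bidder plays. A copy whose returns fall too far below its bids is suspended. The cost of outdated copies is then bounded on every sample path, so adaptivity does not help the adversary.

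| Method | Regret, up to logarithms | Shifts | Requires | Memory, up to logarithms |
|---|---|---|---|---|
| DQUCB | $\sqrt{H^5SAK}$ (stated) | one, fixed | likelihood | $SAH\cdot$ window size |
| MASTER + QUCB | $\sqrt{H^5SALK}$ | oblivious | oblivious initial states | $SAH$ |
| DARLING | $\sqrt{H^3SALK}$ | oblivious | reachability, spaced shifts | at least $S^2AH$ |
| AQUCB, plain | $\sqrt{H^4SALK}$ | adaptive | bound on $L$ | $SAH$ |
| AQUCB, replay | $\sqrt{H^3SALK}$ | adaptive | bound on $L$ | $SAH\min\{S,H^3\}$ |

*Table 1: Guarantees for $L\ge1$ shifts. MASTER is due to Wei and Luo (2021) and DARLING to Gerogiannis et al. (2026). Neither needs a bound on $L$. Theorem 4.3 shows that this is impossible in our model.*

Our contributions are as follows.

- We prove the minimax rate against a fully adaptive adversary (Theorem 4.1). For one shift, this improves the bound of Bui et al. by a factor $H$, up to logarithms, and removes the likelihood.
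- We find the price of not knowing $L$, with sharp polynomial dependence on $H$, $S$, $A$, $K$ and $L$ (Remark 4.2 and Theorem 4.3).
- We extend the method to discounted MDPs, and show that logarithmic regret is impossible there even with one shift and constant gaps (Theorem 4.4).

## 2 Preliminary

### 2.1 Finite-horizon episodic MDP under adaptive shifts

An MDP has transition kernels $P_h$ and deterministic rewards $r_h(s,a)\in[0,1]$ for $h\in[H]$. Both are unknown to the learner. Before episode $k$, an adversary picks an MDP $M^k$ and an initial state $s_1^k$. It may use the entire past, including the learner's past coin tosses. The learner sees $s_1^k$, plays a policy $\pi_k$, and observes the states and rewards along its trajectory. With values computed in $M^k$,
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^{*,k}-V_1^{\pi_k,k}\big)(s_1^k).$$
Let $L$ be the number of $k\ge2$ with $M^k\ne M^{k-1}$; it may be random. A *segment* is a maximal run of episodes with the same MDP. The episodic model of Bui et al. is a special case with $L\le1$.

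### 2.2 Infinite-horizon discounted MDP under shifts

Here the learner follows one trajectory, with discount $\gamma\in(0,1)$ and fixed rewards in $[0,1]$. The kernels $P_1,\dots,P_T$ are fixed in advance and change at most $L$ times. Let $\pi_t$ be the history-dependent policy that continues the algorithm from time $t$. With values computed under $P_t$,
$$\mathrm{Regret}(T)=\sum_{t=1}^T(V_t^*-V_t^{\pi_t})(s_t).$$

## 3 Auction Q-Learning UCB

Inside the algorithm, rewards are divided by $H$. Thus the return $R_k$ of an episode lies in $[0,1]$, and values at step $h$ are at most $v_h=(H-h+1)/H$. We call $x=(h,s,a)$ an *entry*. Put $d=HSA$ and $\iota=c\log(2dK/\delta)$, where $c$ is a large absolute constant.

A *base learner* has an accuracy $\lambda\in[1/K,1]$ and a *price* $\Gamma$. It keeps tables $Q,V$ with $V_{H+1}=0$ and acts greedily in $Q$. On a fixed MDP, its value $V_1$ will be at least $V_1^*-\lambda$, and will exceed its returns by a total of $O(\Gamma/\lambda+\lambda N)$ over $N$ episodes.

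**Algorithm 1 (AQUCB).** The input is $\tau\in[K]$ and a base learner. Level $j\in\{0,\dots,\lfloor\log_2(K/\tau)\rfloor\}$ has accuracy $\lambda_j=2^{-j}$ and splits time into consecutive blocks of $2^j\tau$ episodes. In episode $k$:

1. Each level whose block starts now becomes active, sets its debt to $0$, and starts a fresh copy of the base learner.
2. Each active level bids $V_1(s_1^k)-c\lambda_j$, using the table of its copy.
3. If no bid is positive, play any policy. Otherwise the highest bidder plays, and only its copy sees the data. Its bid minus $R_k$ is added to its debt.
4. The winner becomes inactive if its debt exceeds $c\Gamma/\lambda_j$, or if its copy has retained more than $cdH^3\iota^4$ samples. A copy that has played $\lceil\Gamma/\lambda_j^2\rceil$ episodes is replaced by a fresh one, and the debt is kept.

**The plain learner** has price $\Gamma=dH\iota^2$ and retains no samples. It starts from $Q(x)=v_h$ and uses $V_h(s)=\min\{v_h,\max_aQ(h,s,a)\}$. On the $t$-th visit to $x$, with next state $s'$, it sets
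$$Q(x)\leftarrow(1-\alpha_t)Q(x)+\alpha_t\big[r_x+V_{h+1}(s')+b_t\big],\qquad \alpha_t=\frac{H+1}{H+t},\quad b_t=\frac{2H\iota}{\lambda t}.$$

**The replay learner** has price $\Gamma=d\iota^3$. It retains a sample only if the value of the next state may still move substantially. It keeps an upper table $Q$, initially $v_h$, and a lower table $\underline Q$, initially $0$. Define
$$V=\max_aQ,\qquad \underline V=\max_a\underline Q,\qquad w=\max\{V-\underline V+2\lambda,\ \lambda\},$$
with $\underline V_{H+1}=0$. A superscript $k$ marks the tables used in the learner's own $k$-th episode.

Suppose the $i$-th visit to $x$ occurs in episode $k_i$ and leads to $s_i$. Put $w_i=w_{h+1}^{k_i}(s_i)$ and $\kappa=1/(H\iota)$. The sample is retained with probability
$$p_i=1\ \text{ if }\lambda\ge1/H,\qquad p_i=\min\{1,\lambda w_i/\kappa\}\ \text{ if }\lambda<1/H.$$
Let $\omega_i=1/p_i$ if it is retained and $\omega_i=0$ otherwise.

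Let $n=n_k(x)$ be the largest power of two not exceeding the number of visits to $x$ before episode $k$, with $n=0$ if there are none. For $n\ge1$ and a sequence of tables $F$, define
$$\widehat P_xF=\frac1n\sum_{i\le n}\Big[\omega_iF^k_{h+1}(s_i)+(1-\omega_i)F^{k_i}_{h+1}(s_i)\Big].$$
Thus the retained samples correct the stale values of the discarded ones. The bonus is $b=\iota/(\lambda n)+\eta$, where
$$\eta=0\ \text{ if }\lambda\ge1/H,\qquad \eta=\frac1n\Big(\frac\iota\lambda+\kappa\sum_{i\le n}w_i\Big)\ \text{ if }\lambda<1/H.$$
Before episode $k$, for $h=H,\dots,1$, every visited entry is updated by
$$Q^k(x)=\min\big\{Q^{k-1}(x),[r_x+\widehat P_xV+b]\big\},\qquad \underline Q^k(x)=\max\big\{\underline Q^{k-1}(x),[r_x+\widehat P_x\underline V-b]\big\},$$
where $[\cdot]$ clips to $[0,v_h]$.

**Remark 3.1 (Memory).** For each entry, the replay learner needs $O(1)$ running sums and the sparse vector $s\mapsto\sum_i\omega_i\mathbf 1[s_i=s]$. It keeps their current versions and their versions at the last power of two. There are at most $\iota$ levels. By Step 4, AQUCB therefore stores $\tilde O(SAH\min\{S,H^3\})$ numbers with the replay learner, and $\tilde O(SAH)$ with the plain learner.

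## 4 Theoretical analysis

**Theorem 4.1.** *There is an absolute constant $c$ such that, for every $\tau\in[K]$, every $\delta\in(0,1)$ and every adversary, with probability at least $1-\delta$,*
$$\mathrm{Regret}(K)\le O\Big(H\iota\Big[(L+1)\tau+\frac{\Gamma K}{\tau}\Big]\Big).$$
*In particular, suppose $L\le\bar L<K$ and take $\tau=\min\{K,\lceil\sqrt{\Gamma K/(\bar L+1)}\rceil\}$. Then the regret is*
$$O\Big(\sqrt{H^3SA(\bar L+1)K\iota^5}\Big)\ \text{ with the replay learner},$$
$$O\Big(\sqrt{H^4SA(\bar L+1)K\iota^4}\Big)\ \text{ with the plain learner}.$$

**Remark 4.2 (Unknown $L$).** For $\sqrt{H^3SAK}\le B\le HK$, take the replay learner and $\tau=\lceil H^2SAK/B\rceil$. This one algorithm has regret $\tilde O(B+LH^3SAK/B)$ for all $L$. The next theorem shows that the trade-off is optimal.

**Theorem 4.3.** *Let $S\ge4$, $A\ge2$, $H\ge3\lceil\log_2S\rceil$ and $L\ge1$. Suppose an algorithm has expected regret at most $B$ against every adversary that makes no shift.*

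*(a) An adaptive adversary with at most $L$ shifts and a fixed initial state forces expected regret $\Omega(\min\{HK,\ LH^3SAK/B\})$.*

*(b) An adversary that fixes at most $L$ shifts in advance, and adapts only the initial states, forces expected regret $\Omega(\min\{HK,\ LH^2SK/B\})$.*

Taking the larger of $B$ and the bound in (a) gives $\Omega(\min\{HK,\sqrt{H^3SALK}\})$, which matches Theorem 4.1. Part (b) shows that adaptive initial states alone rule out a $\sqrt{LK}$ guarantee for all $L$ at once.

**Theorem 4.4.** *In the discounted setting, given $L$, AQUCB with the replay learner can be run so that*
$$\mathbb E\,\mathrm{Regret}(T)=\tilde O\Big((1-\gamma)^{-2}\sqrt{SA(L+1)T}\Big).$$
*Conversely, for $T\ge4$, every algorithm has expected regret $\Omega(\gamma\sqrt T)$ on some three-state instance with at most one shift and all nonzero gaps equal to $\gamma/2$.*

In particular, no learner that sees only its own trajectory attains the logarithmic bound in Theorem 4.2 of Bui et al.

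**Remark 4.5 (An exact likelihood is not enough).** Take $H=2$. In state $o$, action 1 pays $1/2$ and leads to $z$. Action 2 pays $0$ and leads to $z$ before the shift and to $y$ after it. At the second step, $z$ pays $0$ and $y$ pays $1$.

Without a shift every likelihood equals one, so DQUCB runs as QUCB. For fixed $\delta$, greedy play keeps $V_2(z)=O(\sqrt{\log K/i})$ after $i$ visits to $z$. Hence $Q_1(o,2)=O(\sqrt{\log K/t})$ after $t$ plays of action 2, while $Q_1(o,1)\ge1/2$ always. So action 2 is played $O(\log K)$ times, and it is absent from some stretch of $\Omega(K/\log K)$ episodes. A shift at the start of that stretch goes unseen throughout it. The regret is $\Omega(K/\log K)$, so Theorem 4.1 of Bui et al. does not hold as stated. We do not use it.

## 5 Related work

**Non-stationary RL.** Restarted Q-learning gives regret of order $K^{2/3}$ (Mao et al., 2021). MASTER (Wei and Luo, 2021) runs optimistic learners at dyadic scales on a random schedule, and we borrow its multi-scale structure. It requires the value of every policy in every episode to be fixed in advance.

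The closest result is DARLING (Gerogiannis et al., 2026). It attains $\tilde O(\sqrt{H^3SALK})$ for oblivious shifts and initial states, provided uniform play reaches every state and the shifts are well spaced. That paper also proves the $\Omega(\sqrt{H^3SALK})$ lower bound and reports an error in the analysis of MASTER.

For bandits with adaptive switches, Marinov and Zimmert (2021) found the trade-off that Remark 4.2 and Theorem 4.3 extend to MDPs. Our lower bounds also use the window argument of Garivier and Moulines (2011) and the tree of Domingues et al. (2021).

**Optimistic indices and base learners.** Cutkosky et al. (2020) combine stochastic bandit algorithms through shifted indices and elimination. Oesterheld et al. (2023) select among hypotheses by an auction with allowances. The base learners use the following known ideas:

- the learning rate of Jin et al. (2018);
- the $1/n$ bonus and approximate optimism of Lee and Oh (2025);
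- the exponential-utility Bellman equation of Howard and Matheson (1972);
- the union bound over doubling schedules of Zhang et al. (2024);
- upper and lower tables, as in Li et al. (2021), and the correction of stale targets, as in Ménard et al. (2021).

Our claims of novelty concern the guarantees under shifts.

## 6 Conclusion and Discussion

AQUCB attains the optimal episodic regret under adaptive shifts, up to logarithms, whether or not $L$ is known. Two gaps remain. With $\tilde O(SAH)$ memory, our bound is a factor $\sqrt H$ above the optimum. In the discounted setting, we do not claim that the power of $1-\gamma$ is optimal. We have not evaluated the method experimentally.

## Appendix A: Proofs

### A.1 Notations

Rewards are divided by $H$, except in A.4 and A.5. We use $\iota\ge1+\log_2K$ and $\iota\ge1+\log(3K)$.

The lemmas concern one learner that plays $K$ episodes on a fixed MDP, with adaptively chosen initial states. Write $x_h^k$ for the entry visited at step $h$ of episode $k$. For each entry $x$, draw its successive next states $s_1,s_2,\dots$ in advance, independently from $P_x$. We call this sequence the *stack* of $x$.

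For a function $F$ of the next state, let
$$\Lambda_x^\pm F=\pm\lambda^{-1}\log P_xe^{\pm\lambda F}.$$
Define comparators by $U_{H+1}^\pm=0$ and
$$q^\pm(x)=r_x+\Lambda_x^\pm U_{h+1}^\pm,\qquad U_h^\pm(s)=\max_aq^\pm(h,s,a).$$

### A.2 Useful Lemmas

**Lemma A.1.** *Let $y>0$. Each inequality below holds for all $n$ simultaneously with probability at least $1-e^{-y}$.*

*(a) If $X_i$ is adapted and $\mathbb E[e^{X_i}\mid\text{past}]\le1$, then $\sum_{i\le n}X_i\le y$.*

*(b) If $Y_i\in[0,m]$ is adapted with conditional mean $\mu_i$, and $\theta\in(0,1]$, then for either sign*
$$\pm\sum_{i\le n}(Y_i-\mu_i)\le\theta\sum_{i\le n}\mu_i+my/\theta.$$

*Proof.* Part (a) is Ville's inequality. Since $e^z\le1+z+z^2$ for $|z|\le1$, the conditional mean of $e^{\pm\theta Y_i/m}$ is at most $\exp((\pm\theta+\theta^2)\mu_i/m)$. Now apply (a). ∎

In particular, for fixed $x$ and $F$, with probability at least $1-2e^{-\iota}$ and for all $n$,
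$$\Lambda_x^-F-\frac{\iota}{\lambda n}\le\frac1n\sum_{i\le n}F(s_i)\le\Lambda_x^+F+\frac{\iota}{\lambda n}.\tag{1}$$

**Lemma A.2.** *We have $q^\pm(x)\in[0,v_h]$ and $V^*-\lambda/8\le U^-\le V^*\le U^+\le V^*+\lambda/8$.*

*Proof.* The range follows by induction. The recursions are monotone, so $U_h^\pm(s)$ is the maximum over deterministic Markov policies of $\pm\lambda^{-1}\log\mathbb Ee^{\pm\lambda R}$, where $R\in[0,1]$ is the remaining return. Apply Jensen's inequality and Hoeffding's lemma. ∎

**Lemma A.3.** *Let $\Phi_h^k$ be functions with values in $[0,v_h]$, determined before episode $k$, with $\Phi_{H+1}^k=0$. For $x=x_h^k$, define the surplus*
$$u_h^k=\big(\Phi_h^k(s_h^k)-r_x-\Lambda_x^+\Phi_{h+1}^k\big)_+.$$
*With probability at least $1-2e^{-\iota}$, for all $N$,*
$$\sum_{k\le N}\big(\Phi_1^k(s_1^k)-R_k\big)\le O\Big(\sum_{k\le N}\sum_hu_h^k+\lambda N+\iota/\lambda\Big).$$

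*Proof.* Fix an episode, condition on its start, and drop $k$. Let
$$G_h=\exp\big(\lambda[r_{x_1}+\dots+r_{x_{h-1}}+\Phi_h(s_h)]\big)\in[1,e^\lambda].$$
Given the trajectory up to $x_h$, the mean of $G_{h+1}$ is at least $G_he^{-\lambda u_h}\ge G_h-e\lambda u_h$.

Let $\sigma$ be the first $h$ with $u_1+\dots+u_h>1$, or $H+1$ if there is none. Let $Y=\min\{1,\sum_hu_h\}$. Optional stopping gives $G_1\le\mathbb EG_\sigma+e\lambda\,\mathbb EY$. Also,
$$G_\sigma\le G_{H+1}+e\lambda\mathbf 1[\sigma\le H]\le e^{\lambda R}+e\lambda Y.$$
Taking logarithms, and using $\mathbb Ee^{\lambda R}\ge1$ and Hoeffding's lemma,
$$\Phi_1(s_1)\le\mathbb ER+\lambda/8+2e\,\mathbb EY.$$
Sum over episodes. Apply Lemma A.1(b) to $R$ with $\theta=\lambda$, and to $Y$ with $\theta=1/2$. ∎

**Lemma A.4.** *Let $c$ be large enough and $\lambda\in[1/K,1]$. For either base learner, with probability $1-O(dK)e^{-\iota}$, the following hold for all $N\le K$.*

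*(i) $V_1^N\ge V_1^*-\lambda$ at every state.*

*(ii) $\sum_{k\le N}(V_1^k(s_1^k)-R_k)\le\frac c2(\Gamma/\lambda+\lambda N)$.*

*(iii) If $N\le\lceil\Gamma/\lambda^2\rceil$, at most $cdH^3\iota^4$ samples are retained in the first $N$ episodes.*

The proof is in A.6 and A.7.

### A.3 Proof of Theorem 4.1

At most $5K$ copies are created. For each copy, condition on the history when it first bids, and let $M$ be the MDP of that episode. Until the next shift, the copy interacts with $M$ under adaptively chosen initial states. Continue it artificially on $M$ afterwards, so that Lemma A.4 applies. By a union bound, with probability at least $1-\delta/2$, every copy satisfies (i)–(iii) until the first shift after its first bid.

Let $\beta_k$ be the winning bid, or $0$ if no bid is positive. Then
$$\frac{\mathrm{Regret}(K)}H=\sum_k\big(V_1^{*,k}(s_1^k)-\beta_k\big)+\sum_k(\beta_k-R_k)+\sum_k\big(R_k-V_1^{\pi_k,k}(s_1^k)\big).$$

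**First sum.** Consider a level with accuracy $\lambda$ whose current block began in the current segment. A copy that has completed its $N=\lceil\Gamma/\lambda^2\rceil$ episodes has $\Gamma/\lambda\le\lambda N$. By (ii), its net contribution to the debt is at most $0$. The current copy contributes at most $c\Gamma/\lambda$, and (iii) rules out an overflow. So the level is still active, and by (i) it bids at least $V_1^{*,k}(s_1^k)-(c+1)\lambda$.

Suppose $k$ is the $m$-th episode of its segment, with $m\ge\tau$. Take the largest $j$ with $2^j\tau\le m$. The current block of level $j$ began in this segment, and $\lambda_j<2\tau/m$. Therefore
$$V_1^{*,k}(s_1^k)-\beta_k\le2(c+1)\tau/m.$$
This also holds for $m<\tau$, because the left side is at most $1$. Summing over $m$ and over segments gives $O((L+1)\tau\iota)$.

**Second sum.** Episodes without a winner contribute at most $0$. The others contribute the sum of the final debts of all blocks. One episode adds at most $1$ to a debt. So, whatever the adversary does, a block of level $j$ ends with debt at most $c\Gamma2^j+1$. Level $j$ has at most $2K/(2^j\tau)$ blocks, and there are at most $\iota$ levels. The total is $O(\iota\Gamma K/\tau)$.

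**Third sum.** By the Azuma–Hoeffding inequality, it is at most $\sqrt{K\iota}\le\iota(\tau+K/\tau)$ with probability at least $1-\delta/2$.

This proves the first bound. For the tuned bounds, substitute $\tau$ if $\Gamma\le(\bar L+1)K$. Otherwise they follow from $\mathrm{Regret}(K)\le HK$. ∎

### A.4 Proof of Theorem 4.3

**Part (a).** Let $H_0=\lfloor H/3\rfloor$, and let $m$ be the largest power of two with $2m\le S-2$. The states are a start state $o$, absorbing states $y$ and $z$, and a complete binary tree with $m$ leaves. Any remaining states are unreachable.

At each step $h\le H_0$, the learner may stay at $o$ or move to the root. After step $H_0$, the state $o$ is absorbing. Actions move deterministically down the tree, and an action at a leaf leads to $y$ or $z$. Rewards are paid only in the last $H_0$ steps: $1$ at $y$, $1/2$ at $o$, and $0$ elsewhere. Since $\log_2(2m)\le H_0$, the tree has been left by then.

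Each episode thus either stays at $o$ or *pulls an arm*, meaning a triple of departure step, leaf and action. There are $n=H_0mA=\Theta(HSA)$ arms, and $n\ge4$. A pull *succeeds* if it reaches $y$. In $M_0$, every arm succeeds with probability $1/n$. In $M_J$, for $J\in[n]$, arm $J$ always succeeds and the others always fail.

Let $\ell=\min\{K,\lfloor LnH_0K/(64B)\rfloor\}$. If $\ell=0$, the claimed bound is $O(H)$, and a uniformly random $M_J$ already causes expected regret $H_0/2$ in the first episode. So assume $\ell\ge1$.

In $M_0$ a pull costs at least $H_0/4$, so there are at most $4B/H_0$ pulls in expectation. There are at least $K/(2\ell)$ disjoint windows of $\ell$ episodes. One of them has at most $Ln/8$ pulls in expectation.

The adversary plays $M_0$ until this window and then switches to $M_J$ with $J$ uniform. Within the window, it makes the following *moves*:

- After a success, it redraws $J$ uniformly.
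- After a failure of arm $i$, it sets $J=i$ with probability $1/n$.

If $J$ is uniform given the learner's history, it remains so. Indeed, after a failure of $i$, each other arm has probability $(1-1/n)/(n-1)=1/n$. So, through the end of the window, the learner's observations have the same law as in $M_0$.

Each pull causes a move with probability at most $2/n$, so the expected number of moves is at most $L/4$. With probability at least $3/4$, there are at most $L-1$ moves. The actual adversary skips all moves after the first $L-1$. It makes at most $L$ shifts, and on this event it agrees with the process above.

Every episode of the window without a success has regret at least $H_0/2$. The expected number of successes in that process is at most $\ell/4$. The expected regret is therefore at least $(H_0/2)(3\ell/4-\ell/4)=H_0\ell/4$, as claimed.

**Part (b).** Put $m=S-3$ and $H_1=H-1$. Take $m$ start states, and three absorbing states that pay $1$, $1/2$ and $0$ at steps $2,\dots,H$. From start state $i$, action 1 is a *test*. It leads to the state paying $1$ with probability $p_i$, and otherwise to the state paying $0$. All other actions lead to the state paying $1/2$.

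Split time into blocks of length $\ell=\max\{1,\min\{K,\lfloor mH_1K/(32B)\rfloor\}\}$. Each episode begins at the first start state not yet tested in its block. If there is none, it begins at the state paying $0$, and we call the block *spoiled*.

First let every $p_i$ be $1/4$. A test costs $H_1/4$, so at most $4B/(mH_1)$ blocks are spoiled in expectation. If $\ell>1$, this is at most a quarter of the $\lfloor K/\ell\rfloor$ full blocks. If $\ell=1$, no block is spoiled. Put $L'=\min\{L,\lfloor K/\ell\rfloor\}$. Some run of $L'$ consecutive full blocks has at most $L'/2$ spoiled blocks in expectation.

Now give each block of this run its own independent values $p_i\sim\mathrm{Bernoulli}(1/4)$, drawn in advance. This makes at most $L$ shifts. Each value is tested at most once, so the law of the observations through the end of the run is unchanged.

An episode of the run that begins at an untested state has conditional expected regret at least $H_1/8$. There are at least $L'\ell/2$ such episodes in expectation. The expected regret is at least $H_1L'\ell/16$, as claimed. ∎

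### A.5 Proof of Theorem 4.4

Let $D=1/(1-\gamma)$, and let $\Delta_t=V_t^*(s_t)-Q_t^*(s_t,a_t)\in[0,D]$.

**Upper bound.** We may assume $T\ge D^2(L+1)$, since otherwise the trivial bound $DT$ suffices. Put $H=\lceil D\log(eT)\rceil$, so that $\gamma^H\le1/T$. Set $P_t=P_T$ for $t>T$.

After each step, end the current episode with probability $1-\gamma$. End it in any case after $H$ steps. Pad short episodes with a dummy absorbing state of reward $0$.

An episode starting at time $t$ is then an episode of an MDP with $S+1$ states. At step $h$, this MDP follows $P_{t+h-1}$ with probability $\gamma$ and otherwise moves to the dummy state. The MDP and the initial state are determined when the episode starts, as Section 2.1 requires.

Run AQUCB for $K=\lceil3T/D+\log T\rceil+1$ episodes, with $\delta=1/T$ and $\tau$ tuned for $\bar L=L$. Act arbitrarily afterwards. By Lemma A.1(b), these episodes cover $T$ steps with probability at least $1-1/T$.

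Call an episode starting at $t$ *mixed* if $P_t,\dots,P_{t+H-1}$ are not all equal. In expectation, at most $2+H/D$ episodes start in any $H$ consecutive steps. So the number $m$ of mixed episodes satisfies $\mathbb Em=\tilde O(L)$. The episodic MDP shifts at most $L+2m$ times. The first bound of Theorem 4.1 now gives expected episodic regret $\tilde O(D\sqrt{SA(L+1)T})$.

In an unmixed episode, telescoping shows that the expected sum of the $\Delta_t$ is at most the discounted optimal value minus the expected return. This is at most the episodic regret plus $D\gamma^H$. In a mixed episode the sum is at most $DH$. Since $D^2L\le D\sqrt{LT}$,
$$\mathbb E\sum_{t\le T}\Delta_t=\tilde O\big(D\sqrt{SA(L+1)T}\big).$$

Finally, $(V_t^*-V_t^{\pi_t})(s_t)$ equals the expected discounted sum of future gaps with the kernel frozen at $P_t$. If $t+H\le T$ and no shift occurs in $(t,t+H]$, the first $H$ terms have the same law as in the real process. The remaining terms total at most $D^2/T$. There are at most $(L+1)H$ other times $t$. Hence
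$$\mathbb E\,\mathrm{Regret}(T)\le D\,\mathbb E\sum_{t\le T}\Delta_t+D^2+D(L+1)H,$$
which proves the bound.

**Lower bound.** Use the MDP of Remark 4.5, but let action 1 pay $\gamma/2$ and let $y$ and $z$ return to $o$. All nonzero gaps equal $\gamma/2$, and $\mathbb E\,\mathrm{Regret}(T)\ge\mathbb E\sum_t\Delta_t$.

Let $\ell=\lfloor\sqrt T\rfloor$, and consider the run without a shift. If action 2 is played at $o$ at least $\ell/2$ times in expectation, we are done. Otherwise, one of $\ell$ disjoint windows of length $\ell$ contains no such play with probability at least $1/2$. Put the shift at the start of that window. The two runs agree until action 2 is next played at $o$, so the expected regret is at least $(\gamma/4)\lfloor\ell/2\rfloor$. ∎

### A.6 Proof of Lemma A.4 for the plain learner

Let $\alpha_t^i=\alpha_i\prod_{j=i+1}^t(1-\alpha_j)$. Jin et al. (2018, Section 4 and Lemma 4.1) show that, for $t,i\ge1$,
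$$\sum_{i\le t}\alpha_t^i=1,\qquad\max_{i\le t}\alpha_t^i\le\frac{2H}t,\qquad\sum_{t\ge i}\alpha_t^i=1+\frac1H.$$
After $t\ge1$ visits to $x$,
$$Q(x)=r_x+\sum_{i\le t}\alpha_t^iV_{h+1}^{k_i}(s_i)+\bar b_t,\qquad\bar b_t=\sum_{i\le t}\alpha_t^ib_i\ge b_t.$$
If $\mathbb Ee^X=1$ and $a\in[0,1]$, then $\mathbb Ee^{aX}\le1$. Apply Lemma A.1(a) with the weights $a_i=t\alpha_t^i/(2H)$, and take a union bound over $x$ and $t\le K$. This gives
$$\sum_{i\le t}\alpha_t^iU_{h+1}^-(s_i)\ge\Lambda_x^-U_{h+1}^--b_t,\qquad\sum_{i\le t}\alpha_t^iU_{h+1}^+(s_i)\le\Lambda_x^+U_{h+1}^++b_t.$$
By induction, the first inequality gives $Q\ge q^-$ and $V\ge U^-$. Lemma A.2 then gives (i).

Define
$$\phi_h^k=(V_h^k-U_h^+)(s_h^k)+\lambda\ge0,\qquad\Delta_h^k=U_h^+(s_h^k)-q^+(x_h^k)\ge0.$$
If $x_h^k$ has been visited $t\ge1$ times before, the second inequality and greedy play give
$$\phi_h^k+\Delta_h^k\le Q^k(x_h^k)-q^+(x_h^k)+\lambda\le\sum_{i\le t}\alpha_t^i\phi_{h+1}^{k_i}+2\bar b_t.$$
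At a first visit, the left side is at most $2$. Also $\sum_{t\le K}\bar b_t\le4H\iota^2/\lambda$. Summing over $k\le N$ and regrouping,
$$\sum_k(\phi_h^k+\Delta_h^k)\le\Big(1+\frac1H\Big)\sum_k\phi_{h+1}^k+O(SAH\iota^2/\lambda).$$
Since $\phi_{H+1}^k=\lambda$, unrolling gives
$$\sum_k\phi_1^k+\sum_{k,h}\Delta_h^k=O(\lambda N+dH\iota^2/\lambda).$$
Lemma A.3 with $\Phi=U^+$ has surplus $\Delta_h^k$. It bounds $\sum_k(U_1^+(s_1^k)-R_k)$ by the same order. Adding $\sum_k\phi_1^k$ proves (ii). Part (iii) is trivial. ∎

### A.7 Proof of Lemma A.4 for the replay learner

Put $f=V-U^-$ and $g=U^+-\underline V$. The tables $f$, $g$ and $w$ are nonincreasing in $k$, and $w\in[\lambda,3]$. Each power of two contributes at most $1$ to the following sum, so for every $x$,
$$\sum_{k\le K:\ x_h^k=x,\ n_k(x)\ge1}\frac1{n_k(x)}\le\iota.\tag{2}$$

**Step 1: the tables bracket the comparators.** Assume (1) for every $x$, with $F=U_{h+1}^\pm$.

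For $F\in\{f,g,w\}$, let $\tilde F_i$ be $F_{h+1}^{k_i}(s_i)$ clipped to $[0,w_i]$. When $p_i<1$, the variable $\omega_i\tilde F_i$ lies in $[0,\kappa/\lambda]$ and has mean $\tilde F_i$ given everything before its coin toss. When $p_i=1$, we have $\omega_i=1$. Lemma A.1(b) with $\theta=\kappa$ therefore gives, for all $x$ and $n$,
$$\Big|\frac1n\sum_{i\le n}(1-\omega_i)\tilde F_i\Big|\le\eta.\tag{3}$$

We prove $Q\ge q^-$ and $\underline Q\le q^+$ by induction, forward in $k$ and backward in $h$. These hold initially, and they imply $f,g\ge0$. Wherever $f,g\ge0$, Lemma A.2 gives $V-\underline V+2\lambda\ge f+g+\lambda$, so
$$w=V-\underline V+2\lambda,\qquad0\le f,g\le w.\tag{4}$$
Under the induction hypothesis, the clipping in (3) is thus inactive. Hence $\widehat P_xf\ge-\eta$ and $\widehat P_xg\ge-\eta$.

The operator $\widehat P_x$ is linear, and it equals the sample mean on tables that are constant in time. So (1) yields
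$$r_x+\widehat P_xV+b\ge q^-(x),\qquad r_x+\widehat P_x\underline V-b\le q^+(x).$$
This completes the induction and proves (i). Since $q^-\ge0$ and $q^+\le v_h$, it also shows that
$$Q^k(x)\le r_x+\widehat P_xV+b,\qquad\underline Q^k(x)\ge r_x+\widehat P_x\underline V-b.\tag{5}$$

Below, $u_h^k$ is the surplus in Lemma A.3 for $\Phi=V$. First visits contribute at most $d$ to $\sum u_h^k$.

**Step 2: the case $\lambda\ge1/H$.** Here every sample is retained. Define
$$z_x=\max_{k\le K}\Big(\sum_{i\le n_k(x)}\big[V_{h+1}^k(s_i)-\Lambda_x^+V_{h+1}^k\big]\Big)_+.$$
Call the array $(n_k(x))_{k,x}$ a *schedule*. It is specified by the time at which each entry reaches each power of two. So there are at most $(K+1)^{d\iota}$ schedules.

Fix a schedule, and compute the upper tables from it and the stacks. Then $V_{h+1}^k$ depends only on the stacks at steps greater than $h$. Given those stacks, the variables $z_x$ at step $h$ are independent, and each satisfies $\mathbb Ee^{\lambda z_x}\le K+1$. Integrating out steps $1,2,\dots,H$ in that order gives
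$$\mathbb E\exp\Big(\lambda\sum_xz_x\Big)\le(K+1)^d.$$
By Markov's inequality and a union bound, with probability at least $1-e^{-\iota}$, every schedule has $\sum_xz_x\le3d\iota^2/\lambda$. This includes the realized one.

By (5), $u_h^k\le(z_x+\iota/\lambda)/n_k(x)$ for $x=x_h^k$. Then (2) gives $\sum u_h^k=O(d\iota^3/\lambda)$, and Lemma A.3 proves (ii). The number of samples is $HN=O(dH^3\iota^3)$, which proves (iii).

From now on, $\lambda<1/H$.

**Step 3: the retained samples do not overestimate.** We claim that there are numbers $z_x\ge0$, with $\sum_xz_x=O(d\iota/\lambda)$, such that for $F\in\{f,w\}$ and all $k$ and $x$ with $n=n_k(x)\ge1$,
$$\widehat P_xF\le(1+1/H)P_xF_{h+1}^k+\eta+z_x/n.\tag{6}$$

Consider families $(C_x,n_x)_x$ of the following form. Choose an integer $t(h,s)\in\{0,\dots,K\}$ for every $h\in\{2,\dots,H+1\}$ and every state $s$. For every entry, choose $k_x\in[K]$ and $n_x\in\{0,\dots,K\}$, and set $C_x=\{s:t(h+1,s)\ge k_x\}$. There are at most $(K+1)^{3d}$ such families.

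Fix a family and a threshold $\rho\in\{\lambda,2\lambda,4\lambda,\dots\}$ with $\rho\le3$. The variable $\omega_i\mathbf 1[w_i\ge\rho,\ s_i\in C_x]$ is at most $m_\rho=1+\kappa/(\lambda\rho)$. Its conditional mean before the transition is at most $P_x(C_x)$.

Apply Lemma A.1(b) to these variables, for all $x$ and $i\le n_x$, in their order of occurrence. Take $\theta=1/H$ and $y=4d\iota$. A union bound gives, for all families and thresholds,
$$\sum_x\sum_{i\le n_x}\omega_i\mathbf 1[w_i\ge\rho,\ s_i\in C_x]\le\Big(1+\frac1H\Big)\sum_xn_xP_x(C_x)+4d\iota Hm_\rho,\tag{7}$$
where visits that never occur are omitted on the left.

For a level $\xi\in(0,3]$, define
$$z_x(\xi)=\max_k\Big(\sum_{i\le n_k(x)}\omega_i\mathbf 1[F_{h+1}^k(s_i)>\xi]-\Big(1+\frac1H\Big)n_k(x)P_x(F_{h+1}^k>\xi)\Big)_+.$$
Let $k_x$ attain this maximum. Set $n_x=n_{k_x}(x)$ if $z_x(\xi)>0$, and $n_x=0$ otherwise. Because $F$ is nonincreasing in $k$, the sets $C_x=\{F_{h+1}^{k_x}>\xi\}$ form one of the families above.

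Let $\rho$ be the largest threshold not exceeding $\max\{\xi,\lambda\}$. If $i\le n_x$ and $s_i\in C_x$, then (4) and monotonicity give $w_i>\xi$, so $w_i\ge\rho$. Thus (7) implies
$$\sum_xz_x(\xi)\le4d\iota H\Big(1+\frac{2\kappa}{\lambda\max\{\xi,\lambda\}}\Big).$$
The integral over $\xi\in(0,3]$ is at most $4d\iota(3H+2/\lambda)\le20d\iota/\lambda$. Let $z_x$ be $\int_0^3z_x(\xi)\,d\xi$, summed over the two choices of $F$. Writing $F=\int_0^3\mathbf 1[F>\xi]\,d\xi$ and using (3) proves (6).

**Step 4: the widths are small.** Fix $N\le K$ and let $W_h=\sum_{k\le N}w_h^k(s_h^k)$, so that $W_{H+1}=2\lambda N$. For $x=x_h^k$ with $n\ge1$, greedy play and (4)–(6) give
$$w_h^k(s_h^k)\le Q^k(x)-\underline Q^k(x)+2\lambda\le\widehat P_xw+2b\le\Big(1+\frac1H\Big)P_xw_{h+1}^k+3b+\frac{z_x}n.$$
Lemma A.1(b) with $\theta=1/(2H)$ gives, for all $h$ and $N$,
$$\sum_{k\le N}P_{x_h^k}w_{h+1}^k\le(1+1/H)W_{h+1}+12H\iota.\tag{8}$$
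By (2) and $\kappa\iota=1/H$, the bonuses of the entries visited at step $h$ satisfy
$$\sum_{k\le N}b\le2SA\iota^2/\lambda+W_{h+1}/H.\tag{9}$$
First visits contribute at most $3SA$ to $W_h$. Combining these bounds,
$$W_h\le\Big(1+\frac6H\Big)W_{h+1}+O\Big(\frac{SA\iota^2}\lambda+H\iota+\iota\sum_{x\text{ at step }h}z_x\Big).$$
Unrolling and using $H<1/\lambda$ yields
$$\max_hW_h=O(\lambda N+d\iota^2/\lambda).\tag{10}$$

**Step 5: surplus and memory.** For $x=x_h^k$ with $n\ge1$, inequalities (5), (1) and (6) give
$$V_h^k(s_h^k)\le r_x+\Lambda_x^+U_{h+1}^-+(1+1/H)P_xf_{h+1}^k+2b+z_x/n.$$
Let $\tilde P$ be the distribution proportional to $P_x(s)e^{\lambda U_{h+1}^-(s)}$. It satisfies $\tilde P\ge e^{-\lambda}P_x$. By Jensen's inequality and $f\ge0$,
$$\Lambda_x^+V_{h+1}^k-\Lambda_x^+U_{h+1}^-=\lambda^{-1}\log\tilde Pe^{\lambda f_{h+1}^k}\ge\tilde Pf_{h+1}^k\ge(1-1/H)P_xf_{h+1}^k.$$
Therefore
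$$u_h^k\le\frac2HP_xw_{h+1}^k+2b+\frac{z_x}n.$$
By (2) and (8)–(10), $\sum u_h^k=O(\lambda N+d\iota^2/\lambda)$. Lemma A.3 proves (ii).

By Lemma A.1(b), the number of retained samples is at most $2\sum p_i+\iota$, where the sum runs over all transitions in the first $N$ episodes. By (10),
$$\sum p_i\le\lambda H\iota\sum_{h=2}^{H+1}W_h=O\big(H^2\iota(\lambda^2N+d\iota^2)\big).$$
For $N\le\lceil\Gamma/\lambda^2\rceil$ this is $O(dH^2\iota^4)$, which proves (iii). The events used above fail with total probability $O(d+\log K)e^{-\iota}$. ∎
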